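# Robust Fixed-Time-Stable Circuits of Polynomial Size Solve Exactly the Problems in PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog circuit governed by a fixed-time-stable ordinary differential equation (ODE) carries an execution-time certificate: it settles by a prescribed time from every initial state. Such circuits have been proposed for convex programs, and their extension to hard combinatorial problems was left open. This paper determines how far the approach extends. We consider autonomous circuits whose vector field is computable in polynomial time, whose signals stay between supply rails, and whose output survives exponentially small disturbances. We prove that a search problem can be solved by such a circuit from every initial state if and only if it belongs to the complexity class PPAD. For every problem in PPAD, we construct a fixed-time-stable circuit with a constant noise margin. Its time coefficient is exponential in the number of integrators. Its equilibria form a continuum in general, and a single point when the solution is unique and efficiently checkable. Hence Nash equilibria of bimatrix games admit an execution-time certificate, while NP-hard problems admit none in this model unless NP = coNP. Unless PPAD ⊆ PLS, no solver for Nash equilibria has an efficiently computable Lyapunov certificate.

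## I. Introduction

A real-time controller needs its answer before a deadline. Wu, Adegbege, Song, and Braatz [1] proposed meeting that deadline with analog hardware. They map a convex program to a fixed-time-stable ODE, whose settling time is bounded independently of the initial state. Raising the time coefficient $k$ of the ODE then brings this bound below any prescribed $T_p$. They name two directions for further work: tolerance to bounded disturbances, and combinatorial problems, which are typically NP-hard.

Behind both lies a basic question. *If $k$ may be very large, which problems can be given such a certificate?*

One might expect that a fast enough circuit solves any search problem by trying all candidates. However, the certificate must hold from every initial state, including the states at which the circuit does not move. These exist by Brouwer's theorem, so each of them must already display an answer.

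One might instead expect that only problems resembling convex ones qualify. The time-$T_p$ map of a fixed-time-stable flow retracts the state space onto its equilibria. The equilibria therefore form a contractible set, and there are no saddles and no periodic orbits. The solutions of a nonconvex problem, such as the Nash equilibria of a game, are usually scattered.

This paper shows that Brouwer's theorem is the only obstruction. The answer to the question is PPAD, the class of problems that reduce to finding a Brouwer fixed point [3].

**Contributions.** Theorem 1 proves this characterization for circuits with polynomial-time vector fields, bounded signals, and a nonzero noise margin (Definition 3). The construction consists of three transformations:

1. any PPAD problem → disjoint paths in a cube, with no cycles;
2. paths → a locally computable collapse of a larger cube onto a complex whose vertices all encode solutions;
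3. collapse → a fixed-time-stable ODE in $D$ variables, with a constant noise margin and the data-independent coefficient $k=3^{D+2}/T_p$.

The collapse can also be run on a crossbar network with bounded weights and an inverse-polynomial noise margin. Finally, we show that an efficient Lyapunov function confines a solver to PPAD ∩ PLS. Unless PPAD ⊆ PLS, fixed-time stability therefore covers more problems than explicit Lyapunov inequalities, such as those of [1], [2], can certify.

**Related work and method.** Most complexity results for ODEs prescribe the initial state. Polynomial-length trajectories of polynomial ODEs then capture polynomial time [5] (see [6] for bounded signals), and polynomial-size Hopfield networks simulate polynomial space [7]. The analog SAT solver of [8] uses unbounded auxiliary signals.

Bruck and Goodman [9] observed that a polynomial-size network whose stable states all solve an NP-hard problem would give NP = coNP; see also [10]. Descent on an efficient continuous potential is captured by CLS [11], which equals PPAD ∩ PLS [12]. Our two upper bounds, Lemmas 7 and 8, adapt these standard arguments. The new part is the matching construction.

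Known reductions to fixed-point problems [3], [4] produce vector fields whose zeros are solutions, but they do not make trajectories converge. Smale's global Newton process [13] converges from almost every boundary point under suitable hypotheses. For dynamics on the strategy space of a game there are impossibility theorems [14], [15]. These do not apply here, because our circuits see the whole instance and have internal states. To our knowledge, no earlier polynomial-size autonomous flow solves a PPAD-complete problem from every initial state within a uniform time.

We use Whitehead's collapses, viewed as discrete flows following Forman [16]. Mrozek and Wanner [17] convert such discrete flows into semiflows on simplicial complexes. Lemma 4 gives a conversion for cubes whose gain and noise margin do not depend on the dimension. Routing a graph through a cube is a standard device [18], [19]. Treating a voltage as $0$, $1$, or undecided is familiar from metastability-containing circuits [20].

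## II. Preliminaries: Analog solvers and PPAD

Throughout, $\|\cdot\|$ is the maximum norm and $t_+=\max\{t,0\}$. The functions $\operatorname{sat}$ and $\operatorname{clip}$ truncate their argument to $[-1,1]$ and $[0,1]$, respectively. We study

$$\dot x=X(x)+e(t), \tag{1}$$

where $X$ is continuous and $e$ is a measurable disturbance. Solutions are absolutely continuous.

**Definition 1 (Fixed-time-stable).** The system $\dot x=X(x)$ on $\mathbb R^d$ is *fixed-time-stable with settling time $T_p$* if forward solutions exist and are unique, every equilibrium is Lyapunov stable, and every solution is constant on $[T_p,\infty)$.

With a single equilibrium, this is the notion used in [1], [2].

A *search problem* $R$ assigns a nonempty set of solutions to each admissible instance $I$. All objects below depend on $I$, and "polynomial" refers to its length $|I|$. Signals are scaled to the box $\mathcal B=[-2,2]^d$, where $d$ is polynomial.

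**Definition 2 (Efficient).** A family of functions on $\mathcal B$ is *efficient* if:

- its values at rational points can be computed to $p$ bits in time polynomial in $|I|$, $p$, and the length of the point;
- for some polynomial $q$, arguments within $2^{-q(|I|+p)}$ of each other have values within $2^{-p}$.

This definition permits exponentially large gains and non-Lipschitz terms such as square roots.

**Definition 3 (Analog solver).** An *analog solver* for $R$ consists of an efficient vector field $X$, a margin $\delta=2^{-\mathrm{poly}(|I|)}$, and a polynomial-time decoder. For each admissible $I$ they satisfy:

- **(S1) Rails.** If $x\in\mathcal B$ and $|x_j|=2$, then $x_jX_j(x)\le0$.
- **(S2) Readout.** There is $T<\infty$ with the following property. For every solution of (1) in $\mathcal B$ with $\|e\|\le\delta$, and every $t\ge T$, the decoder returns a solution of $I$ from any rational point within $\delta$ of $x(t)$.

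Definition 3 is deliberately weak. It places no bound on $T$ and does not require the state to come to rest.

**Definition 4 (PPAD, see [3]).** An instance of End-of-Line is a loopless directed graph on $\{0,1\}^m$, given by successor and predecessor circuits. All in-degrees and out-degrees are at most one, and the vertex $0$ has a successor but no predecessor. A solution is any other vertex of total degree one. We write $R\in\mathrm{PPAD}$ if one polynomial-time map turns each admissible $I$ into such a graph, and another turns $I$ and any solution of the graph into a solution of $I$.

The class PLS is defined in the same way from the problem of finding a local minimum of a polynomial-time cost over polynomial-time neighborhoods. Unless stated, we do not assume that solutions of $R$ itself can be checked efficiently.

## III. Preliminaries: Collapses of the cube

The *faces* of the cube $Q^n$ are the words in $\{0,1,*\}^n$. The dimension of a face is its number of stars. Replacing one star by a bit gives a *facet*. A *complex* is a set of faces closed under taking facets. Products are formed by concatenating words, and a subgraph of the cube is regarded as a complex.

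**Definition 5 (Local collapse).** A complex $L$ *collapses* onto a subcomplex $K$, written $L\searrow K$, if $L\setminus K$ can be split into pairs $(\tau,\sigma)$, with $\tau$ a facet of $\sigma$, that can be deleted one pair at a time so that a complex remains after each deletion. The collapse is *local* if membership in $L$, membership in $K$, and the partner of any face of $L\setminus K$ are computable in polynomial time.

The order of deletion need not be efficiently computable. A constant number of local collapses, performed in succession, form a local collapse.

**Lemma 1.** The following collapses exist.

1. For any vertex $y$, $Q^n\searrow\{y\}$. An initial part of this collapse is $Q^n\searrow H_y$, where $H_y$ is the spanning tree that joins each vertex other than $y$ to the vertex obtained by correcting its first disagreement with $y$.
2. An oriented graph with no directed cycle and all out-degrees at most one collapses onto its vertices of out-degree zero.
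3. If $L\searrow K$ and $M'$ is a subcomplex of $M$, then $L\times M\searrow(K\times M)\cup(L\times M')$. The same holds with the two factors exchanged.
4. If $L\searrow K$ and $L'$ is a complex with $L\cap L'\subseteq K$, then $L\cup L'\searrow K\cup L'$.

Each is local when the given collapses are local and the given complexes and orientations are computable in polynomial time.

*Proof.* 1) For a face other than $y$, let $j$ be the first position at which it differs from $y$. Obtain its partner by exchanging the letters $*$ and $1-y_j$ at position $j$. Delete the pairs by decreasing dimension of the larger face, and within each dimension by increasing $j$.

Consider a pair $(\tau,\sigma)$ with index $j$ and $\dim\sigma=r$. All faces of dimension $r+1$ are already deleted. Any face other than $\sigma$ that has $\tau$ as a facet arises by putting a star at some position $\ell\ne j$. If $\ell<j$, it is the larger face of a pair with index $\ell$. If $\ell>j$, it is paired with a face of dimension $r+1$. In both cases it is already deleted, so $(\tau,\sigma)$ can be removed. Stopping before the vertex–edge pairs leaves $H_y$.

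2) Pair each vertex with its outgoing edge, if it has one. Delete the pairs by decreasing length of the maximal directed path from the vertex.

3) Follow the collapse of $L$. When it deletes $(\tau,\sigma)$, delete $(\tau\times c,\sigma\times c)$ for all $c\in M\setminus M'$, by decreasing dimension of $c$. A remaining face that contains $\tau\times c$ has its second factor outside $M'$. Its first factor is therefore $\tau$ or $\sigma$, and by the chosen order its second factor is $c$. Hence each deletion leaves a complex.

4) Use the same pairs. After each deletion, what remains is the union of two complexes.

Locality follows from the explicit pairings. ∎

## IV. PPAD to fixed-time-stable ODE

### A. End-of-Line to paths in the cube

A cycle in the graph could trap a trajectory. We remove all cycles without locating any of them.

**Lemma 2.** Given an End-of-Line instance on $\{0,1\}^m$, let $n=4m+4$. There is a union $\Gamma\subseteq Q^n$ of vertex-disjoint directed paths, each with at least one edge, such that:

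1. membership, successors, and predecessors in $\Gamma$ are computable in polynomial time;
2. the vertex $0$ begins a path;
3. every other endpoint of a path yields a solution of the instance in polynomial time.

*Proof.* Let $G$ be the given graph, and identify words in $\{0,1\}^m$ with integers. Define $G'$ on the pairs $(v,j)$, where $v$ is not isolated in $G$ and $0\le j\le2^m$. Its edges are

$$
\begin{aligned}
(v,j)&\to(v,j+1) &&\text{if } j<2^m \text{ and } j \text{ is not a solution},\\
(v,2^m)&\to(v',0) &&\text{if } v\to v' \text{ in } G.
\end{aligned}
$$

All in-degrees and out-degrees are at most one. A cycle would have to pass from $(v,0)$ to $(v,2^m)$ through every value of $j$, for some $v$. This is impossible because a solution exists.

The vertex $(0,0)$ begins a path, since $0$ is not a solution. At any other vertex $(v,j)$ of degree one, the missing edge shows that $j$, $j-1$, or $v$ is a solution.

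Encode the vertices of $G'$ by $2m+1$ bits. Replace each edge $a\to b$ of $G'$ by the route

$$
\begin{aligned}
(a,a,00)&\rightsquigarrow(a,b,00)\to(a,b,01)\to(a,b,11)\\
&\rightsquigarrow(b,b,11)\to(b,b,10)\to(b,b,00)
\end{aligned}
$$

in $Q^n$, where $\rightsquigarrow$ flips the differing bits from left to right.

Apart from its last vertex, every vertex of a route identifies the edge. If the tag is $00$ or $01$, the first word is the tail $a$. If the tag is $11$ or $10$, the second word is the head $b$. Thus routes meet only at their ends, exactly as the edges of $G'$ do. Let $\Gamma$ be their union. Each route has length $O(m)$, so the routes through a given vertex can be listed in polynomial time. ∎

### B. Paths to a collapse onto solutions

Let $R\in\mathrm{PPAD}$, and let $\Gamma$ come from Lemma 2. We use a set $S\subseteq\{0,1\}^r$ of *witnesses*, chosen in one of two ways.

- In general, $S$ is the set of solutions of the End-of-Line instance, and $r=m$.
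- Suppose each admissible instance of $R$ has exactly one solution $y^*$, a word of known polynomial length $r$ that can be recognized in polynomial time. We call this the *unique case* and take $S=\{y^*\}$.

In both cases, membership in $S$ is decidable in polynomial time and each witness yields a solution of $R$. Each endpoint $a\neq0$ of a path in $\Gamma$ yields a witness $y(a)\in S$.

**Lemma 3.** Let $D=n+1+r$. There is a local collapse $Q^D\searrow K$ such that every vertex of $K$ yields a solution of $R$ in polynomial time. In the unique case, $K$ can be taken to be the single vertex $(0,0,y^*)$.

*Proof.* Let $A$ and $Z$ be the sets of first and last vertices of the paths in $\Gamma$. Write $Q^D=Q^n\times Q^1\times Q^r$, and call the last factor the *memory*. We use Lemma 1(4) whenever we collapse only part of a complex.

*Step 1: reduce the first two factors to a graph.* Apply Lemma 1(3) to $Q^1\searrow\{0\}$ and $\Gamma\subseteq Q^n$. This gives

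$$Q^n\times Q^1\searrow(Q^n\times0)\cup(\Gamma\times Q^1).$$

Reversing the paths and using Lemma 1(2) gives $\Gamma\searrow A$. This step needs the absence of cycles. By Lemma 1(3),

$$\Gamma\times Q^1\searrow(A\times Q^1)\cup(\Gamma\times\{0,1\}).$$

The complex $(A\times Q^1)\cup(\Gamma\times1)$ meets $Q^n\times0$ only in vertices, so Lemma 1(1) can now be applied to $Q^n\times0$. Altogether,

$$Q^{n+1}\searrow N:=(H_0\times0)\cup(A\times Q^1)\cup(\Gamma\times1).$$

Lemma 1(3) with $M'=\emptyset$ then gives $Q^D\searrow N\times Q^r$.

Let $F$ be $N$ with the edges $(a,*)$, $a\in A\setminus\{0\}$, removed and their endpoints kept. Orient $H_0\times0$ toward $(0,0)$, the edge $(0,*)$ toward $(0,1)$, and $\Gamma\times1$ along the paths. Lemma 1(2) gives

$$F\searrow Z\times1. \tag{2}$$

*Step 2: write a witness on each removed edge.* For $a\in A\setminus\{0\}$, the edge $(a,*)$ is a maximal face of $N$. A face $(a,*)\times c$ is therefore contained only in faces of the form $(a,*)\times c'$. Delete these faces according to the collapse $Q^r\searrow\{y(a)\}$. Only the edge $(a,*,y(a))$ remains. Each face displays its own $a$, so these collapses together are local.

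*Step 3: follow the paths unless the memory holds a witness.* Apply Lemma 1(3) to (2), with $M=Q^r$ and $M'=S$. The edges left by Step 2 have their endpoints in $F\times S$, which is retained. We obtain

$$K=(Z\times1\times Q^r)\ \cup\ (F\times S)\ \cup\ \{(a,*,y(a)):a\in A\setminus\{0\}\}.$$

Every vertex $(z,b,w)$ of $K$ has $w\in S$ or $z\in Z$. In either case it yields a witness.

*Step 4: the unique case.* Here $K=(Z\times1\times Q^r)\cup(N\times y^*)$. For each $z\in Z$, collapse the memory toward $y(z)=y^*$. This leaves $N\times y^*$. Now orient $\Gamma\times1$ backward, every edge $(a,*)$ toward $(a,0)$, and $H_0\times0$ toward $(0,0)$. Lemma 1(2) collapses $N\times y^*$ onto $(0,0,y^*)$. This step is local because $y^*$ can be recognized. ∎

The edges $(a,*)$ play the role of saddles. A trajectory could wait near one for an arbitrarily long time and then leave, which would destroy any time bound on the output. Steps 2 and 3 make a waiting trajectory store a witness and keep it afterward.

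### C. Collapse to fixed-time-stable ODE

Fix a local collapse $Q^D\searrow K$ with $D\geq2$. Represent a bit $b$ by the voltage $\hat b=2b-1$. A state $x\in\mathbb R^D$ displays the face $\sigma(x)$ whose $j$th letter is $1$ if $x_j\ge\frac12$, is $0$ if $x_j\le-\frac12$, and is $*$ otherwise.

Let $\sigma^i(x)$ be $\sigma(x)$ with a star at position $i$. If $\sigma^i(x)$ is paired with its facet that has the bit $b$ at position $i$, set $s_i(x)=-\hat b$. Otherwise set $s_i(x)=0$. Note that $s_i$ does not depend on $x_i$. Define

$$c_i(x)=\min_{j\ne i}\operatorname{clip}\Big(10\big||x_j|-\tfrac12\big|-1\Big),\qquad u_i=c_is_i,$$

$$Y_i(x)=-x_i+\operatorname{sat}\big(4x_i+9u_i(x)\big). \tag{3}$$

Each coordinate is a bistable latch with a drive $u_i$. The drive is off if some other $|x_j|$ lies in $[0.4,0.6]$. It has full strength if no other $|x_j|$ lies in $(0.3,0.7)$.

The function $c_i$ is $10$-Lipschitz, and $s_i$ is locally constant where $c_i>0$. If $s_i(x)\ne s_i(x')$, then $c_i$ vanishes somewhere on the segment from $x$ to $x'$, so

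$$|u_i(x)-u_i(x')|\le c_i(x)+c_i(x')\le10\|x-x'\|.$$

Hence $Y$ is piecewise linear, $95$-Lipschitz, and computable in polynomial time.

Call $j$ *active* at $x$ if $\sigma(x)$ has a partner and differs from it at position $j$. At most one position is active. Two properties follow from (3).

- **(P1)** If $j$ is not active and $|x_j|\ge\frac14$, then $s_j\in\{0,\operatorname{sgn}x_j\}$, and so $Y_j(x)=\operatorname{sgn}x_j-x_j$.
- **(P2)** If $i$ is active, $x\in\mathcal B$, and $|x_j|\notin(0.3,0.7)$ for all $j\ne i$, then $Y_i(x)=s_i-x_i$.

We measure proximity to $K$ by the $1$-Lipschitz function

$$g(x)=\min_{\sigma\in K}\ \max_{j:\,\sigma_j\ne*}(1-\hat\sigma_jx_j)_+ ,$$

where an empty maximum is zero. Let $0\le\theta\le\frac12$. Since $K$ is a complex, $g(x)\le\theta$ holds exactly when $K$ contains the face that fixes the coordinates with $|x_j|\ge1-\theta$ to their signs and leaves the others free. In particular,

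$$g(x)\le\tfrac12\iff\sigma(x)\in K. \tag{4}$$

The truncated value $\min\{g(x),\frac12\}$ is computable in polynomial time. It suffices to test $\theta=0$ and those values $\theta=1-|x_j|$ that lie in $[0,\frac12]$.

**Lemma 4.** Let $x:[0,\infty)\to\mathcal B$ be locally absolutely continuous. Suppose that, for almost every $t$ with $g(x(t))\ge0.4$,

$$\dot x=\omega(t)Y(x)+e(t),\qquad\omega(t)\ge1,\qquad\|e(t)\|\le0.1 .$$

Then $\sigma(x(t))\in K$ for all $t\ge\frac92(3^D-1)$.

*Proof.* Let the collapse have $P\le(3^D-1)/2$ pairs. Give both faces of the first deleted pair rank $P$, those of the next pair rank $P-1$, and so on. Give the faces of $K$ rank $0$. A face then has rank at least that of each of its subfaces. Let $\rho(t)$ be the rank of $\sigma(x(t))$.

*First, $\rho$ is nonincreasing.* Fix $t_0$. If $g(x(t_0))<\frac12$, then $\rho=0$ near $t_0$ by (4). Otherwise the differential equation holds near $t_0$. Let $J=\{j:|x_j(t_0)|=\frac12\}$. For $t$ near $t_0$, the face $\sigma(x(t))$ arises from $\sigma(x(t_0))$ by putting stars at some positions in $J$. Thus $\rho(t)\ge\rho(t_0)$.

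For $t$ slightly larger than $t_0$, equality holds in each of the following cases.

- If $J$ is empty, the face does not change.
- If $|J|\ge2$, all drives vanish near $t_0$. Each $|x_j|$ with $j\in J$ increases, so the face does not change.
- If $J=\{j\}$ and $j$ is not active at $t_0$, then near $t_0$ the value $s_j$ is constant and equals $0$ or $\operatorname{sgn}x_j$. Again $|x_j|$ increases.
- If $J=\{j\}$ and $j$ is active, the face can change only to its partner, which has the same rank.

So at every time, $\rho$ is locally constant to the right and is no smaller immediately to the left. Such a function is nonincreasing. Indeed, for any $t_1$, the maximal interval beginning at $t_1$ on which $\rho\le\rho(t_1)$ can have no finite right endpoint.

*Second, $\rho$ cannot keep a positive value throughout an interval $[t_0,t_0+9]$.* Suppose it does. The displayed face then stays within one pair. Let $i$ be the active position and $s=s_i$. Throughout the interval, $sx_i<\frac12$ and all other letters of the face are constant.

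For $j\ne i$, (P1) shows that $|x_j|$ grows at rate at least $0.2$ while it lies in $[0.3,0.7]$. If the $j$th letter is a bit, then $|x_j|\ge0.7$ from time $t_0+1$ on. If it is a star, then $|x_j|\le0.3$ up to time $t_0+8$, since otherwise $|x_j|$ would reach $\frac12$ within the interval.

Hence (P2) applies on $[t_0+1,t_0+8]$. There $sx_i$ grows at rate at least $0.4$, and so by at least $2.8$ in total. This contradicts $-2\le sx_i<\frac12$.

The rank therefore reaches $0$ by time $9P$ and stays there. ∎

It remains to bring the state to rest and to handle unbounded initial states. Put

$$\Delta(x)=\max\big\{\min\{g(x),\tfrac12\},\ \|x\|-1\big\},\qquad\nu(x)=10\,(\Delta(x)-0.3)_+ .$$

As in the fixed-time designs of [1], [2], we use a sum of two powers:

$$\omega=\nu^{1/2}+\nu, \tag{5a}$$

or, if $K$ is a single vertex with voltage vector $x^*$,

$$\omega=\Delta^{-1/2}+\Delta . \tag{5b}$$

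Near $x^*$ we have $Y(x)=x^*-x$ and $\Delta(x)=\|x-x^*\|$. So in case (5b), $\omega Y$ extends continuously by zero at $x^*$. In both cases $\omega Y$ is efficient and satisfies (S1). The circuit is

$$\dot x=k\big(\omega(x)Y(x)+e(t)\big),\qquad k=\frac{3^{D+2}}{T_p}. \tag{6}$$

**Lemma 5.** If $\|e\|\le0.1$, every solution of (6), from every initial state in $\mathbb R^D$, satisfies $\sigma(x(t))\in K$ for all $t\ge T_p$. If $e=0$, then (6) is fixed-time-stable with settling time $T_p$. Its equilibrium set is $\{\Delta\le0.3\}$ in case (5a) and $\{x^*\}$ in case (5b).

*Proof.* Rescale time so that $k=1$. Both choices satisfy $\omega\ge1$ where $g\ge0.4$, and $\omega\ge\|x\|-1$ where $\|x\|\ge2$. Since $|\operatorname{sat}|\le1$, almost everywhere on $\{\|x\|\ge2\}$ we have

$$\tfrac{d}{dt}\|x\|\le-(\|x\|-1)^2+0.1\le-0.9\,(\|x\|-1)^2 .$$

Thus solutions exist for all positive times, enter $\mathcal B$ by time $2$, and stay there. By Lemma 4, $\sigma(x(t))\in K$ from time $T_1=2+\frac92(3^D-1)$ on.

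Now let $e=0$, and consider a time at which $\sigma(x)\in K$ and $\Delta(x)>0$. No position is active. Choose $\sigma\in K$ attaining $g(x)\le\frac12$, and regard it as a face of $[-1,1]^D$. The distance to this face bounds $\Delta$ from above everywhere and equals $\Delta$ at $x$. Each coordinate attaining that distance has $|x_j|\ge\frac12$ and contributes $|x_j-\operatorname{sgn}x_j|$. By (P1), the upper right derivative satisfies

$$D^+\Delta\le-\omega\Delta . \tag{7}$$

In case (5a), inequality (7) gives $D^+\nu\le-3\omega\le-3\nu^{1/2}$ while $\nu>0$, and $\nu\le7$ on $\mathcal B$. In case (5b), it gives $D^+\Delta\le-\Delta^{1/2}$, and $\Delta\le1$ on $\mathcal B$. In both cases the stated set is reached by time $T_1+2<3^{D+2}$.

The field vanishes on this set, and (7) holds at nearby points outside it. No solution can therefore leave the set. Outside it the field is locally Lipschitz, so forward solutions are unique. There are no other equilibria, because every solution reaches the set.

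In case (5b), stability follows directly from (7). In case (5a), near the equilibrium set we have $\|\dot x\|\le3\omega\le-D^+\nu$. The total displacement is then at most $\nu(x(0))$. Since $\nu$ is continuous and vanishes at equilibria, each equilibrium is stable. ∎

Suppose $\sigma(x)\in K$ and $\|x'-x\|<\frac12$. The signs of $x'$, with ties broken arbitrarily, form a vertex of $\sigma(x)$ and hence a vertex of $K$. The decoder therefore needs only one comparator per integrator.

### D. Collapse to crossbar network

Equation (3) treats the drive logic as instantaneous. The next lemma gives every gate its own lag and disturbance. A *crossbar network* is a system

$$\lambda_a\dot z_a=-z_a+\operatorname{sat}\big((Wz+b)_a\big)+e_a(t). \tag{8}$$

It satisfies (S1), and its box is forward invariant when $\|e\|<1$.

**Lemma 6.** From a local collapse $Q^D\searrow K$ one can construct in polynomial time a network (8) and a number $\varepsilon=1/\mathrm{poly}(|I|)$ with the following properties.

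1. The entries of $W$ and $b$ are bounded by an absolute constant, and $\lambda_a\in\{1,\varepsilon\}$.
2. From every initial state in the box, and for $\|e\|\le\varepsilon$, the first $D$ states $x$ satisfy $\sigma(x(t))\in K$ for all $t\ge3^{D+2}+\mathrm{poly}(|I|)$.

*Proof.* Let $s_i^\pm$ be the indicator of $s_i=\pm1$. Then

$$u_i=\min\{c_i,s_i^+\}-\min\{c_i,s_i^-\}. \tag{9}$$

By locality, $s_i^\pm$ is computed by a polynomial-size Boolean circuit from the bits $[\,\pm x_j\ge\frac12\,]$, $j\ne i$. Replace these bits by $\operatorname{clip}(\pm5x_j-2)$, each AND by a minimum, and each NOT by $y\mapsto1-y$. Identity (9) remains true. Where $c_i>0$ the bits are exact, and where $c_i=0$ both minima vanish.

The minima in (9) are thus outputs of a circuit of polynomial size and some depth $h$. Its input gates are fixed $10$-Lipschitz piecewise linear functions of one $x_j$. All other gates are $1$-Lipschitz, and all exact gate values lie in $[0,1]$.

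For arguments in $[-2,2]$, each gate function $\Phi$ is an affine combination of a bounded number of terms $\operatorname{sat}(\text{affine})$. This follows from $t_+=4\operatorname{sat}(t/4-1)+4$ for $|t|\le4$. Assign to each term a unit with time constant $\varepsilon$. Represent the gate value $y$ by the same affine combination of these units, and substitute it into the units that read the gate. All weights are bounded. Because the units share one time constant,

$$\varepsilon\dot y=-y+\Phi(\text{arguments})+O(\varepsilon)$$

whenever the arguments lie in $[-2,2]$. Let each $x_i$ be a unit with time constant $1$ that follows (3) with the computed drive.

Since $\|\dot x\|\le4$, the exact value $y^\circ(t)$ of each gate is $40$-Lipschitz in $t$. Suppose the arguments of a gate have error at most $\eta\le1$ from time $t_0$ on. Variation of constants gives

$$|y(t)-y^\circ(t)|\le\eta+O(\varepsilon)+O\big(\exp(-(t-t_0)/\varepsilon)\big).$$

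For $t\ge t_0+1$, the right side is $\eta+O(\varepsilon)$. Take $\varepsilon$ to be a sufficiently small constant divided by $h$. By induction on depth, all errors are $O(h\varepsilon)$ from time $h$ on, and then $\|\dot x-Y(x)\|\le0.1$. Lemma 4 applies with $\omega=1$. ∎

## V. Analog solver to PPAD

We use the following result of Etessami and Yannakakis [21, Sec. 2]. Let $\Psi$ range over a family of self-maps of a box that is polynomial-time computable and has a polynomial modulus of continuity. Then finding a rational $x$ with $\|\Psi(x)-x\|\le\eta$, for $\eta$ given in binary, is in PPAD. The result extends to efficient families by interpolating rounded values on a fine Kuhn triangulation.

**Lemma 7.** If $R$ has an analog solver, then $R\in\mathrm{PPAD}$.

*Proof.* Choose $\eta=2^{-\mathrm{poly}}\le\delta$ so that $\|x-x'\|\le\eta$ implies $\|X(x)-X(x')\|\le\delta$. Let $\Psi(x)$ be the coordinatewise projection of $x+X(x)$ onto $\mathcal B$. Take a rational $x\in\mathcal B$ with $\|\Psi(x)-x\|\le\eta$.

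If the projection does not alter coordinate $j$, then $|X_j(x)|\le\eta$. Otherwise, say $x_j+X_j(x)>2$; the other sign is symmetric. Then $X_j(x)>0$ and $2-x_j\le\eta$. Moving $x_j$ to $2$ makes $X_j$ nonpositive by (S1), so $X_j(x)\le\delta$.

Thus $\|X(x)\|\le\delta$. The constant curve at $x$ solves (1) with $e=-X(x)$. By (S2), the decoder returns a solution from $x$. ∎

**Definition 6 (Lyapunov certificate).** A *Lyapunov certificate* for an analog solver is a $C^1$ function $V$ such that $V$ and $\nabla V$ are efficient and, for some $\eta=2^{-\mathrm{poly}}$,

$$\nabla V(x)^\top X(x)\le-\eta$$

at every rational $x\in\mathcal B$ where the decoder fails.

This covers the usual inequality $\dot V\le-k_1V^{\alpha_1}-k_2V^{\alpha_2}$ with $0<\alpha_1<1<\alpha_2$. It suffices that $V$ and $\nabla V$ are efficient, that $k_1\ge2^{-\mathrm{poly}}$, and that the decoder succeeds on $\{V\le2^{-\mathrm{poly}}\}$.

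**Lemma 8.** If $R$ has an analog solver with a Lyapunov certificate, then $R\in\mathrm{PLS}$.

*Proof.* Efficiency gives a bound $\|X\|\le\Lambda=2^{\mathrm{poly}}$ on $\mathcal B$. Put $\gamma=\eta/(2d\Lambda)$. Choose a dyadic grid on $\mathcal B$ with spacing $\ell=2^{-\mathrm{poly}}$, so fine that $\nabla V$ varies by at most $\gamma$ along each grid edge.

At a grid point where the decoder fails, some $j$ satisfies $\partial_jV\cdot X_j\le-\eta/d$. The derivative of $V$ along coordinate $j$, in the direction $\operatorname{sgn}X_j$, is then at most $-2\gamma$. By (S1), one grid step in this direction stays in $\mathcal B$. That step lowers $V$ by at least $\ell\gamma$.

Use as cost the value of $V$ computed to within $\ell\gamma/4$. Every local minimum of this cost on the grid decodes to a solution. ∎

The main result now follows from Lemmas 2–8.

**Theorem 1.** For a search problem $R$ and a fixed rational $T_p>0$, the following are equivalent.

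- **(a)** $R\in\mathrm{PPAD}$.
- **(b)** $R$ has an analog solver in the sense of Definition 3.
- **(c)** $R$ has an analog solver of the form (6), with $D$ polynomial and $k=3^{D+2}/T_p$, that is fixed-time-stable with settling time $T_p$ when $e=0$. From every initial state in $\mathbb R^D$, and for every disturbance with $\|e\|\le0.1$, the signs of $x(t)$ yield a solution at all times $t\ge T_p$.
- **(d)** $R$ has an analog solver that is a crossbar network (8) with bounded weights, a polynomial ratio of time constants, and an inverse-polynomial noise margin.

If these conditions hold and solutions are unique and recognizable in polynomial time, then the solver in (c) can be chosen with a single equilibrium, whose last coordinates spell the solution. If some analog solver for $R$ has a Lyapunov certificate, then $R\in\mathrm{PPAD}\cap\mathrm{PLS}$.

*Proof.* Lemmas 2 and 3 turn (a) into a local collapse onto a complex whose vertices yield solutions. Lemma 5 then gives (c), and Lemma 6 gives (d). Each of (c) and (d) implies (b), and (b) implies (a) by Lemma 7. The single equilibrium comes from the unique case of Lemma 3 with the choice (5b). The last statement combines Lemmas 7 and 8. ∎

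## VI. Examples

### A. Complementarity problems without monotonicity

For any rational matrix $M$ and vector $q$, consider the box-constrained complementarity problem

$$x=\operatorname{clip}(x-Mx-q),\qquad x\in[0,1]^n .$$

It includes the KKT conditions of nonconvex box-constrained quadratic programs. Computing exact fixed points of such piecewise linear maps is in PPAD [21]. Theorem 1 therefore gives a fixed-time-stable circuit from which an exact rational solution can be decoded, with no assumption on $M$.

A linear complementarity problem with a P-matrix is in PPAD and has a unique, checkable solution [22]. It thus has a fixed-time-stable circuit with a single equilibrium.

### B. Nash equilibria

Computing a Nash equilibrium of a bimatrix game is PPAD-complete [3], [4]. By Theorem 1, a polynomial-size circuit finds one by time $T_p$, for every game and from every initial state.

If any analog solver for this problem had a Lyapunov certificate, Lemma 8 would give PPAD ⊆ PLS. That inclusion fails relative to an oracle [23]. The obstruction applies to every analog solver for the problem, so redesigning the dynamics cannot avoid it.

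### C. Integer programs

Consider the problem of returning a feasible point of a 0/1 linear program or reporting infeasibility. If it had an analog solver, it would reduce to End-of-Line by Lemma 7. A solution of the graph that decodes to "infeasible" would be a polynomial-size, efficiently checkable proof of infeasibility. Hence NP = coNP. This conclusion holds even with exponentially large gains and exponentially small noise.

## VII. Conclusion: limitations and future work

For efficient autonomous circuits with bounded signals and an exponentially small noise margin, the problems that admit an execution-time certificate from every initial state are exactly those in PPAD. The class is unchanged if one demands a constant noise margin, and exact rest in the absence of noise. Convexity and a connected solution set are both unnecessary.

**Discussion (1).** The only exponential parameter in (6) is the time coefficient. After rescaling time, an Euler polygon with a small constant step is a trajectory with an admissible disturbance. A digital computer can therefore obtain a solution with $O(kT_p)$ evaluations of the field, in line with [24]. Consequently $kT_p$ cannot be made polynomial, with the same disturbance guarantee, unless all of PPAD is solvable in polynomial time.

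**Discussion (2).** The rank in Lemma 4 acts as a Lyapunov function, but the circuit never computes it. The circuit needs only the partner of the current face. This is why the construction is consistent with Lemma 8.

**Limitations.** Theorem 1 classifies problems and does not supply a practical solver, since the paths of Lemma 2 enumerate candidate solutions. In general the answer is extracted by a digital decoder, and under disturbances it may switch between valid solutions. For the crossbar network we prove correct readout but not exact rest. The upper bound requires correctness from every state of a closed box. It does not cover circuits that rely on a reset, an external clock, or a restricted set of initial states, such as the open positive orthant used in [1].

**Future work.** We do not know whether the equilibrium set can be reduced to one point for a PPAD-complete problem. It also remains to find the least possible $kT_p$ for structured nonmonotone problems, such as those arising in game-theoretic model predictive control.
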